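# Newton and composite-step methods can converge to Fritz-John points that violate the AGP condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martínez and Svaiter conjectured that every reliable nonlinear programming algorithm guarantees more than the Fritz-John conditions at its feasible limit points. We show that two central families of methods do not guarantee the approximate gradient projection (AGP) condition, nor any condition that implies approximate KKT.

For a problem with three variables, a linear objective and two cubic constraints, every feasible point is a limit of Newton's method (SQP with exact Hessians and subproblem multipliers), although only two feasible points satisfy AGP. The failure occurs from open sets of primal-dual starting points, with full steps that pass the usual exact-penalty and filter tests.

On a second cubic problem, whose objective depends on the constants of the method, convergence to non-AGP points is proved for a class of composite-step methods. The class includes the Byrd-Omojokun method with exact or dogleg normal steps and arbitrary bounded Hessian approximations. A safeguard restores AGP under boundedness, Lipschitz and sufficient-decrease assumptions, with no constraint qualification.

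**Keywords.** Sequential optimality conditions, Fritz-John conditions, sequential quadratic programming, trust regions, global convergence.

AMS: 90C30, 90C55

## 1 Introduction

When no constraint qualification is assumed, the classical convergence theorems for sequential quadratic programming (SQP) deliver only Fritz-John points. See, for example, [11]. On a degenerate problem, every feasible point may be of this kind. Martínez and Svaiter [15] argued that practical algorithms should be better than these theorems, since they work on the objective function at every iteration. They introduced the AGP condition, which holds at all local minimizers and is strictly stronger than Fritz-John. They also conjectured that every reliable algorithm has a guarantee stronger than Fritz-John.

Later work supported the conjecture. The approximate KKT (AKKT) condition and its refinements CAKKT and PAKKT were established for augmented Lagrangian methods [1, 2, 5]. Results of the same type hold for stabilized SQP [12], and for SQP with bounded matrices when the search directions tend to zero [17].

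The known negative results are of other kinds. In the examples of Wächter and Biegler [18] and of Byrd, Marazzi and Nocedal [8], Newton iterations stall without solving the equations, so that in the constrained case the limit is infeasible. In [3, 4], Newton's method converges to the minimizer, although its KKT residuals do not tend to zero. The closest result is due to Fletcher, Leyffer, Ralph and Scholtes [10]. They observed that SQP may converge to a nonstationary feasible point when complementarity constraints are written without slack variables. That limit is still an AKKT point.

Here we show that even AKKT can fail, and that the limit may carry no information about optimality. Consider

$$\text{Minimize } x_1+x_3\quad\text{subject to}\quad x_3(x_1^2+x_2^2-1)=0,\qquad x_3^3-(x_1^2+x_2^2-1)=0. \tag{1}$$

The feasible set is the unit circle in the plane $x_3=0$. All its points are Fritz-John, and only the minimizer and the maximizer satisfy AGP. We prove that *every* point of the circle is a limit of Newton's method. Along the sequences that we construct, the reduced Hessian is positive definite, and each step substantially reduces both the objective and the infeasibility. Hence the usual globalization tests have no reason to intervene. The theorem behind this example allows any dimension and a general objective.

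Since this failure is caused by the Hessian of the Lagrangian, one could hope to avoid it with bounded matrices and a trust region. We show that this is not enough, using the problem

$$\text{Minimize } x_1-Mx_3\quad\text{subject to}\quad \|x\|^2-1=0,\qquad x_3^3=0, \tag{2}$$

with $x\in\mathbb R^3$ and $M$ large. In the spirit of [18], the result applies to all methods whose steps have a few stated properties.

The conjecture of [15] is informal, and we read it as a statement about limit points. It fails in the following sense: a condition satisfied by all the limits of Newton's method cannot exclude a single Fritz-John point of (1).

Section 2 deals with Newton's method and Section 3 with composite-step methods. In Section 4 we give a safeguard that is sufficient for AGP. Section 5 contains the conclusions.

## 2 Newton's method

We consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,$$

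where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are of class $C^2$. We write $J=h'(x)$, and $\|\cdot\|$ is the Euclidean norm. The approximate gradient projection $d(x)$ is the orthogonal projection of $-\nabla f(x)$ onto $\ker J$. A feasible point $x^*$ satisfies AGP if $d(x^k)\to0$ for some sequence $x^k\to x^*$.

Since $\|d(x)\|=\min_\lambda\|\nabla f(x)+J^T\lambda\|$, AGP and AKKT coincide for equality constraints. Thus a point that violates AGP also violates CAKKT, PAKKT and the Strong AGP condition of [15].

Given $(x,\lambda)$, let $W=\nabla^2f(x)+\sum_i\lambda_i\nabla^2h_i(x)$. Newton's method solves

$$Wp+\nabla f(x)+J^T\lambda^+=0,\qquad Jp+h(x)=0, \tag{3}$$

and moves to $(x^+,\lambda^+)$, where $x^+=x+p$.

We say that the step is *good* if $J$ has full row rank, $W$ is positive definite on $\ker J$, and

$$f(x)-f(x^+)\ \ge\ \tfrac35\max\{-\nabla f(x)^Tp,\ -\nabla f(x)^Tp-\tfrac12p^TWp\}\ >\ 0, \tag{4}$$

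$$|h_i(x^+)|\le\tfrac25|h_i(x)|,\qquad i=1,\dots,m. \tag{5}$$

A good step is the unique solution of the SQP subproblem. For every $\rho\ge0$ and every $\ell_q$ norm, it reduces $f+\rho\|h\|_q$ by at least $3/5$ of the amount predicted by the linear or the quadratic model. So it passes the Armijo and trust-region tests whose parameter is at most $3/5$.

In a sequence of good steps, each iterate has a smaller objective value than all its predecessors and at most $2/5$ of their infeasibility. Therefore the filter tests of [11, 19], with their usual parameters, also accept it.

Let $n\ge3$, $x=(u,s)\in\mathbb R^{n-1}\times\mathbb R$, and let $c:\mathbb R^{n-1}\to\mathbb R$ be of class $C^2$. We study

$$\text{Minimize } f(u,s)\quad\text{subject to}\quad h_1(x):=s\,c(u)=0,\qquad h_2(x):=s^3-c(u)=0. \tag{6}$$

The feasible set is $\{c(u)=0,\ s=0\}$. Since $\nabla h_1$ vanishes on it, all its points are Fritz-John. Put $y=c(u)$, $N=(\nabla c(u),0)$ and $e=(0,1)$. Then

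$$\nabla h_1=sN+ye,\qquad \nabla h_2=-N+3s^2e.$$

These vectors lie in $\operatorname{span}\{N,e\}$, and they span it when $3s^3+y\ne0$. Therefore a feasible point $(u^*,0)$ with $\nabla c(u^*)\neq0$ satisfies AGP if and only if $\nabla_uf(u^*,0)$ is a multiple of $\nabla c(u^*)$.

The main result of this section makes no assumption on $\nabla_uf$.

**Theorem 1.** *Let $x^*=(u^*,0)$ be a feasible point of (6). Assume that $\nabla c(u^*)\ne0$, that $\nabla^2c(u^*)$ is positive definite on $\nabla c(u^*)^\perp$, and that $\varphi:=\partial_sf(x^*)>0$. For every neighborhood $U$ of $x^*$ there is a nonempty open set of pairs $(x^0,\lambda^0)$ from which Newton's method is well defined, takes only good steps, stays in $U$, and converges R-linearly in $x$ to a feasible point of $U$. For at least one of these pairs, the limit is $x^*$.*

*Proof.* Let $H$ be the Hessian of $(u,s)\mapsto c(u)$, and put $\nu=\lambda_1s-\lambda_2$. Then

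$$W=\nabla^2f+\nu H+\lambda_1(Ne^T+eN^T)+6s\lambda_2\,ee^T. \tag{7}$$

For $s>0$ define

$$r=\frac{y}{s^3},\qquad a=-\frac{\lambda_1s^3}{\varphi},\qquad b=\frac{\nu s^2}{\varphi},$$

so that $\lambda_2=-\varphi(a+b)/s^2$. Let

$$Q=[\tfrac1{10},\tfrac15]\times[0,\tfrac13]\times[\tfrac1{50},\tfrac1{10}].$$

We first analyze one step from a point near $x^*$ with $s>0$ and $(r,a,b)\in Q$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $x\to x^*$ and are uniform over $Q$.

Put $\alpha=1/(3+r)\in[\frac5{16},\frac{10}{31}]$ and $q=1-\alpha\in[\frac23,\frac{11}{16}]$. The matrix $J$ has full row rank, and the second equation in (3) gives

$$p_s=-\alpha s,\qquad N^Tp=-qrs^3. \tag{8}$$

In particular, $s^+=qs$.

Let the columns of $Z$ be an orthonormal basis of $\ker J=\{N,e\}^\perp$. Since $\nu\ge\varphi/(50s^2)$, the matrix $Z^TWZ=Z^T\nabla^2fZ+\nu Z^THZ$ is positive definite and its inverse is $O(s^2)$. So (3) has a unique solution. Write $p=Zt+(N^Tp)N/\|N\|^2+p_se$ and multiply the first equation in (3) by $Z^T$. Since $He=0$ and $\nu N^Tp=O(s)$, we get $(Z^TWZ)t=O(1)$. Hence, for a constant $K$,

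$$\|p_u\|\le Ks^2. \tag{9}$$

It follows that $y^+=y+N^Tp+O(s^4)=\alpha rs^3+O(s^4)$, and

$$r^+=R(r)+O(s),\qquad R(r):=\frac{r(3+r)^2}{(2+r)^3}.$$

The function $R$ is increasing on $[\frac1{10},\frac15]$, because $1/r>3/(2+r)$ there. Moreover, $3.1^2>2.1^3$ and $3.2^2<2.2^3$. So $R$ maps this interval into its interior, and $r^+\in[\frac1{10},\frac15]$.

We now follow the multipliers. By (7) and (9), the components of the first equation in (3) along $N$ and $e$ are

$$\lambda_2^+=\lambda_1^+s+\lambda_1p_s+O(1), \tag{10}$$

$$\varphi+\lambda_1N^Tp+6s\lambda_2p_s+\lambda_1^+y+3s^2\lambda_2^+=o(1). \tag{11}$$

Let $A=-\lambda_1^+s^3/\varphi$. Substituting (8) and (10) in (11), we obtain

$$1+(qr+9\alpha)a+6\alpha b-(3+r)A=o(1).$$

Since $\alpha(qr+9\alpha)=1-4r\alpha^2$, this says that

$$A-a=\alpha(1-4r\alpha a+6\alpha b)+o(1).$$

Here $0\le4r\alpha a\le\frac1{12}$ and $0\le6\alpha b\le\frac15$. Thus $A-a\in[\frac14,\frac25]$ near $x^*$. By (10),

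$$\nu^+=\lambda_1^+s^+-\lambda_2^+=(\lambda_1^+-\lambda_1)p_s+O(1). \tag{12}$$

Therefore

$$a^+=q^3A,\qquad b^+=q^2\alpha(A-a)+O(s^2).$$

We have $q^3\in[\frac8{27},\frac13]$ and $q^2\alpha\in[\frac18,\frac16]$. So $a^+\in[\frac2{27},\frac{11}{45}]$, and $b^+$ is within $O(s^2)$ of $[\frac1{32},\frac1{15}]$. This proves that $(r^+,a^+,b^+)\in Q$.

Next we check that the step is good. Inequality (5) follows from

$$\frac{h_1(x^+)}{h_1(x)}=q\alpha+O(s),\qquad 0<\frac{h_2(x^+)}{h_2(x)}=q^3\,\frac{1-r^+}{1-r}\le\frac38,$$

because $0<q\alpha\le\frac14$. Both $f(x)-f(x^+)$ and $-\nabla f(x)^Tp$ equal $\varphi\alpha s+o(s)$. By (7)–(9),

$$-\tfrac12p^TWp=\varphi\alpha s\,[\,qra+3\alpha(a+b)\,]+O(s^2).$$

The bracket lies between $0$ and $\frac1{15}+\frac{13}{30}=\frac12$. Since $\frac23>\frac35$, (4) holds near $x^*$.

Choose $\delta>0$ so that the set $\{\|u-u^*\|\le\delta,\ 0\le s\le\delta\}$ lies in $U$ and the preceding conclusions hold in it whenever $s>0$. Consider the pairs $(x^0,\lambda^0)$ such that

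$$\|u^0-u^*\|<\delta/2,\qquad 0<s_0<\delta,\qquad 2Ks_0^2<\delta/2,\qquad (r_0,a_0,b_0)\in\operatorname{int}Q.$$

They form an open set, which is nonempty because $\nabla c(u^*)\ne0$. By induction, $(r_k,a_k,b_k)\in Q$, all the steps are good, and

$$0<s_k\le(\tfrac{11}{16})^ks_0,\qquad \sum_k\|u^{k+1}-u^k\|\le K\sum_ks_k^2\le2Ks_0^2. \tag{13}$$

Hence $x^k$ converges R-linearly to a point of $U$. This point is feasible, since $c(u^k)=r_ks_k^3\to0$.

It remains to reach $x^*$ itself. Let $\xi$ be the orthogonal projection of $u-u^*$ onto $\nabla c(u^*)^\perp$. We may assume that $(\xi,c(u))$ is a system of coordinates on $\|u-u^*\|\le\delta$. Fix $(r_0,a_0,b_0)\in\operatorname{int}Q$, a small $\delta'>0$, and a small $s_0>0$ with $2Ks_0^2\le\delta'$. Each $\xi$ with $\|\xi\|\le\delta'$ then determines a starting pair in our open set.

Let $F(\xi)$ be the $\xi$-coordinate of the corresponding limit. The convergence is uniform, so $F$ is continuous. By (13), $\xi\mapsto\xi-F(\xi)$ maps the ball $\|\xi\|\le\delta'$ into itself. Brouwer's theorem gives a fixed point. There $F(\xi)=0$, and the limit is $x^*$. □

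Problem (1) has the form (6), and the hypotheses of Theorem 1 hold at all its feasible points. This gives the following corollary.

**Corollary 1.** *For problem (1), every Fritz-John point is the limit of a Newton sequence made of good steps. Every open arc of the feasible circle attracts a nonempty open set of primal-dual starting points. The only AGP points are $(\pm1,0,0)$.*

The failure also occurs when the initial multiplier is the usual least-squares estimate.

**Corollary 2.** *For problem (1), let $\lambda^0$ minimize $\|\nabla f(x^0)+h'(x^0)^T\lambda\|$. There is an open set of points $x^0$, whose closure contains the minimizer, from which Newton's method takes only good steps and converges to a feasible point that violates AGP.*

*Proof.* Write $u=\|u\|(-\cos\psi,\sin\psi)$, so that the minimizer corresponds to $\psi=0$. Take $s_0>0$ small, $r_0\in(\frac1{10},\frac15)$ and $0<|\psi_0|<s_0^2$. In this problem $Z^TWZ=2\nu$ and the tangential step is $-\sin\psi/(2\nu)$. Hence

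$$\psi^+=\psi-\arctan\frac{\sin\psi}{2\nu\ell},\qquad \ell:=\|u\|+\frac{N^Tp}{2\|u\|}\in(\tfrac12,\|u\|).$$

The least-squares multiplier satisfies $2\nu_0\|u^0\|=\cos\psi_0$ and $a_0=\alpha_0(1-3b_0)$, with $0<b_0\le s_0^2/2$. So $\nu_0>0$, and the first tangential step is $-\|u^0\|\tan\psi_0=O(s_0^2)$.

In the proof of Theorem 1, the bound $b\ge\frac1{50}$ was used only to obtain positive definiteness and (9). Elsewhere $b\ge0$ suffices. Thus the first step is good, $(r_1,a_1,b_1)\in Q$, and the sequence converges by good steps to a feasible point near the minimizer.

Since $\|u^0\|/\ell_0>1$, we have $\psi_1\ne0$. For $k\ge1$, $|\psi_{k+1}-\psi_k|\le50s_k^2|\psi_k|$. Therefore

$$\lim|\psi_k|\ge|\psi_1|\prod_{k\ge1}(1-50s_k^2)>0,$$

and the limit is not an AGP point. □

**Remarks.** Formula (12) explains the phenomenon. The product $(\lambda_1^+-\lambda_1)p_s$ is a second-order term that Newton's method neglects. Here it grows like $s^{-2}$, and at the next iteration it multiplies the curvature of $c$. This makes the tangential steps summable.

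Along the sequences of Theorem 1, $\|\nabla f+J^T\lambda\|=O(s^{-2})$, while $\|\lambda\|\ge2\varphi/(27s^3)$ for $k\ge1$. So a stopping test that scales the KKT residual by the size of the multipliers is eventually satisfied.

If we add $c(u)\ge0$ and $s\ge0$ to (6), we obtain a problem with a complementarity constraint, of the form discussed in [15]. By (8), the Newton step satisfies both linearized inequalities strictly, so SQP generates the same sequences. The new gradients also lie in $\operatorname{span}\{N,e\}$, so AKKT fails at the same points.

## 3 Composite-step methods

For a step $p$ from a point $x$, let $v$ be the projection of $p$ onto the range of $J^T$. We write

$$\theta=\|h(x)\|,\qquad \chi=\|J^Th(x)\|,\qquad v_N=-J^\dagger h(x),\qquad \pi=\theta-\|h(x)+Jp\|,$$

where $J^\dagger$ is the pseudoinverse. Thus $v_N$ is the full normal step and $\pi$ is the predicted reduction of infeasibility.

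Let $\kappa\in(0,1)$ and $\Delta>0$. We consider sequences $x^{k+1}=x^k+p^k$ with $\|p^0\|\le\Delta$ that have the following properties. The first three are required at every step.

**A1.** $v^Tv_N\ge0$ and $\|v\|\ge\kappa\min\{\|p\|,\|v_N\|\}$.

**A2.** $\theta^2-\|h(x)+Jp\|^2\ge\kappa\chi\min\{\|p\|,\chi/\|J\|^2\}$.

**A3.** Either $f(x+p)<f(x)$ or $\|h(x+p)\|\le\theta-\kappa\pi$.

**A4.** One of the following holds for the whole sequence.

(i) $\|p^{k+1}\|\le\|p^k\|/\kappa$ whenever $v^k\ne v_N^k$.

(ii) $\|p^k\|\le\Delta$ for all $k$, and $\theta_k\le\max_{j\le i<k}\theta_i$ whenever $j<k$ and $f(x^k)>f(x^j)$.

Property A1 gives the normal component a fixed share of the step, and A2 is the Cauchy decrease condition. Property A3 says that a step improves either the objective or feasibility. No rule for choosing the tangential component is prescribed.

The main example is the Byrd-Omojokun method [14, 16]. Its constants are $\zeta,\tau,\eta\in(0,1)$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3$, and its initial radius is $\Delta$. Given a radius $\Delta'$, the normal step $v$ is the least-norm solution, or the dogleg approximation, of

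$$\text{Minimize }\|h(x)+Jv\|\quad\text{subject to}\quad\|v\|\le\zeta\Delta'.$$

A vector of $\ker J$ is added to form $p$, with $\|p\|\le\Delta'$. For a symmetric matrix $B$, the penalty parameter $\rho>0$ is increased, if necessary, so that

$$\mathrm{pred}:=-\nabla f(x)^Tp-\tfrac12p^TBp+\rho\pi\ \ge\ \tau\rho\pi.$$

The step is accepted if it reduces $f+\rho\|h\|$ by at least $\eta\,\mathrm{pred}$. Otherwise the radius is multiplied by a factor in $[\gamma_1,\gamma_2]$. After an accepted step, version (i) of the method multiplies the radius by a factor in $[1,\gamma_3]$. Version (ii) restarts it in a fixed interval $[\Delta_{\min},\Delta]$, with $\Delta_{\min}>0$.

As long as $J$ has full row rank, the accepted steps satisfy A1–A4 with $\kappa=\min\{\zeta/\gamma_3,\eta\tau\}$. Indeed, $v=-J^TPh$ with $P$ positive semidefinite, so $v^Tv_N=h^TPh\ge0$. Also $\|v\|=\min\{\zeta\Delta',\|v_N\|\}$, with $v=v_N$ if $\|v_N\|\le\zeta\Delta'$. This gives A1 and, in version (i), A4(i). Property A2 is the standard Cauchy estimate [9], and A3 follows from the acceptance test. Finally, summation by parts gives

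$$f(x^k)-f(x^j)\le\sum_{i=j}^{k-1}\rho_i(\theta_i-\theta_{i+1})\le\rho_{k-1}\Big(\max_{j\le i<k}\theta_i-\theta_k\Big),$$

which yields A4(ii) in version (ii).

We now turn to problem (2). Its feasible set is again the unit circle in the plane $x_3=0$, and all its points are Fritz-John. The vector $(-x_2,x_1,0)$ always belongs to $\ker J$, and its inner product with $\nabla f$ is $-x_2$. So AGP fails at every feasible point with $x_2\ne0$.

In the rest of this section we write

$$s=x_3,\qquad y=\|x\|^2-1,\qquad a=-p_3,\qquad b=-2x^Tp.$$

Then

$$h(x)+Jp=(y-b,\ s^3-3s^2a),\qquad y^+=y-b+\|p\|^2. \tag{14}$$

Define

$$\beta=\frac{\kappa}{75},\qquad C=\frac{64}{\beta^2\kappa},\qquad L=\frac{\beta\kappa M}{12},\qquad D=\{x\mid 0<s\le2\delta,\ \theta\le3s^3\}.$$

The number $\delta\in(0,1/(2C))$ will be taken sufficiently small, depending only on $\kappa$. We make no attempt to optimize these constants.

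In $D$, the vectors $x$ and $e_3$ are nearly orthonormal, $J$ has full row rank, and $J^Th=2yx+3s^5e_3$. Hence

$$\|v\|\le2(|a|+|b|),\qquad |b|\le3\|p\|,\qquad \|v_N\|\ge s/3, \tag{15}$$

$$\max\{|y|,2s^5\}\le\chi\le3\theta,\qquad \|J\|^2\le5. \tag{16}$$

The first lemma says that a step either moves towards the plane $x_3=0$, or is a very short move towards the sphere.

**Lemma 1.** *Let $x\in D$ and let $p$ satisfy A1 and A2. Then one of the following holds:*

(V) $a\ge\beta|b|$ *and* $\|v\|\le4a/\beta$;

(R) $a\ge-s|b|$, $\ |y|-|y-b|\ge\beta|b|$, $\ \|v\|\le4|b|$ *and* $\|p\|\le108s^3/\kappa$.

*Proof.* If $a\ge\beta|b|$, then (V) follows from (15). Assume that $a<\beta|b|$.

The inner products of $v$ with $2x$ and $e_3$ are $-b$ and $-a$. Those of $v_N$ are $-y$ and $-s/3$. Inverting the Gram matrix of $2x$ and $e_3$, we see that $v^Tv_N\ge0$ means

$$b\,(y-\tfrac23s^2)+\tfrac13as\,(4-2y)\ge0.$$

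Since $|y-\frac23s^2|\le s^2$ and $4-2y\ge3$, we obtain $a\ge-s|b|$. Thus $b\ne0$, $|a|\le\beta|b|$ and $\|v\|\le4|b|$.

By (16), $s^6-(s^3-3s^2a)^2\le6s^5a\le3\beta\chi|b|$. So A2 gives

$$2\chi|b|-b^2\ \ge\ y^2-(y-b)^2\ \ge\ \kappa\chi\min\{|b|/3,\chi/5\}-3\beta\chi|b|.$$

Comparing the outer terms, we get $|b|\le3\chi$. Then the minimum is at least $|b|/15$, and $y^2-(y-b)^2\ge2\beta\chi|b|>0$. Dividing by $|y|+|y-b|\le2\chi$ gives $|y|-|y-b|\ge\beta|b|$.

Finally, $\|v\|\le12\chi\le108s^3<\kappa\|v_N\|$. By A1, $\|p\|\le\|v\|/\kappa\le108s^3/\kappa$. □

Define $\Psi(x)=s+\frac\beta2|y|$. In $D$ we have $s\le\Psi(x)\le2s$.

**Lemma 2.** *Assume that $L\ge1$, that $x\in D$, and that $p$ satisfies A1–A3 and $\|p\|\le Ls$. Then*

$$\|p\|^2\le6s^3,\qquad s^+\ge s/2,\qquad \theta^+\le3(s^+)^3,\qquad \|p\|\le\tfrac C2\,[\Psi(x)-\Psi(x^+)].$$

*Proof.* By A2, $\pi\ge0$. We first show that

$$\|p\|^2\le6s^3\qquad\text{and}\qquad\theta^+\le\theta-\kappa\pi+s^2\|p\|. \tag{17}$$

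In case (V), A1 and (15) give

$$a\ge\frac{\beta\kappa}4\min\{\|p\|,s/3\}\ge\frac{\beta\kappa\|p\|}{12L}=\frac{\|p\|}M.$$

So $f(x^+)-f(x)=p_1+Ma\ge0$, and A3 yields $\theta^+\le\theta-\kappa\pi$. By (14), $\|p\|^2\le\theta^++\theta\le6s^3$.

In case (R), $\|p\|\le108s^3/\kappa$ and $\|h(x^+)-h(x)-Jp\|\le2\|p\|^2\le s^2\|p\|$. Thus (17) holds in both cases. In particular, $\|p\|<s/3$ and $s^+\ge s/2$.

Since $3(s^+)^3\ge3s^3-9s^2\|p\|$, the third assertion will follow from

$$\theta-\kappa\pi+10s^2\|p\|\le3s^3. \tag{18}$$

If $\theta\le2s^3$, this holds because $10s^2\|p\|\le10\sqrt6\,s^{7/2}\le s^3$. If $\theta>2s^3$, then $\chi\ge|y|\ge\theta/2\ge s^3$, and A2 gives

$$\pi\ge\frac{\theta^2-\|h(x)+Jp\|^2}{2\theta}\ge\frac\kappa4\min\{\|p\|,s^3/5\}.$$

For small $\delta$, this and (17) imply $\kappa\pi\ge10s^2\|p\|$. So (18) holds again.

Finally, $\|p\|<\|v_N\|$, so $\|v\|\ge\kappa\|p\|$. By (14),

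$$\Psi(x)-\Psi(x^+)\ge a+\tfrac\beta2(|y|-|y-b|)-\|p\|^2.$$

In case (V), the first two terms add up to at least $a/2\ge\beta\|v\|/8$. In case (R), they add up to at least $(\beta^2/2-s)|b|\ge\beta^2\|v\|/16$. Hence

$$\Psi(x)-\Psi(x^+)\ge\frac{\beta^2\kappa}{16}\|p\|-\|p\|^2\ge\frac{\beta^2\kappa}{32}\|p\|,$$

which is the last assertion. □

**Theorem 2.** *For every $\kappa\in(0,1)$ there are $\delta,C>0$ with the following property. Assume that*

$$0<x_3^0<\delta,\qquad \big|\|x^0\|^2-1\big|<(x_3^0)^3,\qquad M>4C\max\{1,\Delta/x_3^0\}. \tag{19}$$

*Then every sequence that satisfies A1–A4 for problem (2) converges, and $\sum_k\|p^k\|\le Cx_3^0$. If the limit is a stationary point of $\|h\|^2$, it is feasible. If, in addition, $|x_2^0|>Cx_3^0$, it is a Fritz-John point that violates AGP.*

*Proof.* By (19), $x^0\in D$ and $8\max\{1,\Delta/s_0\}\le L\le M$. We prove by induction that $x^k\in D$ and $\|p^k\|\le Ls_k$. This is clear for $k=0$.

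Assume that it holds for all indices smaller than $k$. By Lemma 2, $0<s_k\le\Psi(x^0)\le2\delta$ and $\theta_k\le3s_k^3$, so $x^k\in D$. Moreover,

$$\sum_{i=j}^{k-1}\|p^i\|\le Cs_j\qquad\text{for all }j<k. \tag{20}$$

Suppose that A4(i) holds. Since $\|p^{k-1}\|<\|v_N^{k-1}\|$, we have $v^{k-1}\ne v_N^{k-1}$. Therefore

$$\|p^k\|\le\sqrt6\,s_{k-1}^{3/2}/\kappa\le s_{k-1}/2\le Ls_k.$$

Suppose now that A4(ii) holds and that $\|p^k\|>Ls_k$. Put $\sigma=8\|p^k\|/L$. Then $8s_k<\sigma\le s_0$ and $\sigma\le\|p^k\|$. Let $j<k$ be the last index with $s_j\ge\sigma$. We have $s_j\le2s_{j+1}<2\sigma$, so $\theta_i\le24\sigma^3$ for $j\le i\le k$. By (14),

$$\theta_{k+1}\ge\|p^k\|^2-\theta_k\ge\sigma^2-24\sigma^3>24\sigma^3.$$

The step $p^k$ is too long to be of type (R). So it is of type (V), and $s_{k+1}\le s_k$. Using (20),

$$f(x^{k+1})-f(x^j)\ge M(s_j-s_k)-Cs_j-\|p^k\|\ge\big(\tfrac78M-2C-\tfrac18L\big)\sigma>0.$$

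The last two displays contradict A4(ii). This completes the induction.

By (20), the sequence converges to a point $\bar x$ with $\|\bar x-x^0\|\le Cs_0$. If $\chi(\bar x)=0$, taking limits in (16) shows that $\bar x$ is feasible. If $|x_2^0|>Cs_0$, then $\bar x_2\ne0$, and AGP fails at $\bar x$. □

So a method with properties A1–A4 either fails to reach a stationary point of the infeasibility, or converges to a feasible non-AGP point. For the Byrd-Omojokun method the second alternative occurs.

**Corollary 3.** *Fix the constants of either version of the Byrd-Omojokun method, and let its matrices $B$ be bounded. For every sufficiently large $M$ there is a nonempty open set of starting points from which the method, applied to (2), converges to a feasible point that violates AGP.*

*Proof.* For large $M$, conditions (19) and $|x_2^0|>Cx_3^0$ define a nonempty open set. The induction in Theorem 2 keeps the iterates in $D$, where $\chi>0$.

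For a trial radius $\Delta'$, we have $\pi\ge\chi\min\{\zeta\Delta',\chi/\|J\|^2\}/(2\theta)$. The actual and predicted reductions differ by $O((1+\rho)\Delta'^2)$. Since $\mathrm{pred}\ge\tau\rho\pi$ and $\rho\ge\rho_0>0$, there is $c_0>0$ such that the trial step is accepted whenever $\Delta'\le c_0\chi$. Thus the sequence is well defined, and it converges by Theorem 2.

If $\chi$ were positive at the limit, the accepted radii would be bounded away from zero. So would the lengths $\|p^k\|\ge\min\{\zeta\Delta',\|v_N^k\|\}$, contradicting convergence. Hence the limit is stationary for $\|h\|^2$, and Theorem 2 gives the result. □

**Remark.** The short steps are an instance of the Maratos effect [9], but the standard second-order correction $w=-J^\dagger h(x+p)$ does not lengthen them. In version (i), the trial steps after the first iteration satisfy $\|p\|=O(s^{3/2})$. Then $w_3=-s/3+o(s)$ and $2x^Tw=O(s^3)$. Hence

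$$h_1(x+p+w)=2p^Tw+\|w\|^2=s^2/9+o(s^2),$$

which exceeds $\theta$ for small $\delta$. The corrected step increases both $f$ and $\|h\|$, so it is rejected.

## 4 A sufficient safeguard

In both examples, feasibility is approached before the tangential steps have done their work. This suggests postponing the next iteration until the approximate gradient projection is small. Related ways of delaying normal steps appear in [6, 13], and the scaled merit function used below comes from [7].

Let $\Phi_\rho=f+\rho\|h\|$. We consider a basic iteration that maps $(z,\rho)$ to $(z^+,\rho^+)$, with $\rho^+\ge\rho>0$ and

$$\Phi_{\rho^+}(z^+)\le\Phi_{\rho^+}(z)-\rho^+\omega(\chi(z)). \tag{21}$$

Here $\omega:[0,\infty)\to[0,\infty)$ is a fixed nondecreasing function, positive on $(0,\infty)$. By the estimates in the proof of Corollary 3, version (ii) of the Byrd-Omojokun method satisfies (21) when $B$, $h$ and $J$ are bounded and the derivatives are Lipschitz. If $\chi(z)=0$, the iteration may return $z$.

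Let $\varepsilon_k>0$ tend to zero. Before basic iteration $k$, and as long as $\|d(x)\|>\varepsilon_k$, replace the current point $x$ by $x+t\,d(x)$. Here $t$ is the largest of $1,\frac12,\frac14,\dots$ such that

$$\Phi_{\rho_k}(x+t\,d(x))\le\Phi_{\rho_k}(x)-\tfrac t2\|d(x)\|^2.$$

Call $z^k$ the resulting point, and apply the basic iteration to $(z^k,\rho_k)$.

**Theorem 3.** *Assume (21). Suppose that all the iterates and trial points lie in a convex set on which $f$ is bounded below and $\nabla f$ and $h'$ are Lipschitz. Then each $z^k$ is obtained in finitely many steps. Every limit point of $\{z^k\}$ is stationary for $\|h\|^2$, and every feasible limit point satisfies AGP.*

*Proof.* Let $\Lambda>0$ be a common Lipschitz constant. Since $Jd(x)=0$ and $\nabla f(x)^Td(x)=-\|d(x)\|^2$,

$$\Phi_\rho(x+t\,d(x))\le\Phi_\rho(x)-t\|d(x)\|^2+\tfrac12(1+\rho)\Lambda t^2\|d(x)\|^2.$$

So, for fixed $k$, the accepted values of $t$ are bounded away from zero. Each inserted step then reduces $\Phi_{\rho_k}$ by a fixed positive amount, and there are finitely many of them.

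Let $f_{\rm low}$ be a lower bound for $f$, and put

$$V_k=\|h(z^k)\|+(f(z^k)-f_{\rm low})/\rho_k\ge0.$$

We have $\rho_{k+1}\ge\rho_k$, and the inserted steps do not increase the merit function. Hence (21) gives $V_{k+1}\le V_k-\omega(\chi(z^k))$, and so $\chi(z^k)\to0$. Finally, $\|d(z^k)\|\le\varepsilon_k\to0$. □

**Remark.** No step is inserted when some $\lambda$ satisfies $\|\nabla f(x)+J^T\lambda\|\le\varepsilon_k$. With a slowly decreasing tolerance, such as $\varepsilon_k=1/(k+1)$, the safeguard is therefore eventually inactive if the KKT residuals of the basic iterations decrease geometrically.

## 5 Conclusions

For the methods studied here, the appearance of nonregular points in global convergence theorems reflects what the iterates actually do. On problem (1), Newton's method can converge to any Fritz-John point, with no warning from the usual acceptance tests. On problem (2), bounded Hessian approximations and trust regions do not prevent a similar failure. In contrast, a method with the AGP property can have only two feasible limit points on either problem. So AGP marks a real difference between algorithms.

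The results assume exact arithmetic. Theorem 1 uses the multipliers of the quadratic subproblem, and does not apply to methods that truncate the multipliers or regularize the Jacobian. In Theorem 2 the coefficient $M$ depends on the constants of the method.

Neither theorem covers line-search SQP with bounded quasi-Newton matrices, because backtracking shortens the normal and tangential components together. We leave open whether that method guarantees AGP for polynomial equality constraints.
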